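\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{Redundancy of Independent Stick-Breaking Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chinese restaurant and Pitman--Yor estimators come from priors that break a stick into independent random fractions. We ask how far their pattern redundancy can be reduced by changing the laws of the fractions while keeping them independent. For $n$ samples from a uniform distribution of unknown size at most $k$, every such prior has average redundancy at least $(\kappa-o(1))k$ nats as $k$ and $n/k$ grow, where $\kappa=0.3040\ldots$ is explicit. This constant is attained if also $k/n^{1/3}\to\infty$. In particular, no prior with independent fractions is strongly universal. On the other hand, a single such prior has redundancy $O(m\log\log\log(100n/m))$ on every pattern with $m\ge n^{1/3}$ distinct symbols. Every mixture of Pitman--Yor estimators loses at least $\frac{m-1}{2}\log\lfloor n/m\rfloor-m$ on some pattern with at most $m$ symbols.
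\end{abstract}

\section{Introduction}

When an alphabet is large or unknown, a sample is naturally summarized by its pattern, which records which observations are equal~\cite{OSZ}. A prior on discrete distributions assigns probabilities to patterns and so defines an exchangeable random partition~\cite{Kingman}. The redundancy of this estimator is the extra code length that it needs compared with the true source. For samples of length $n$, the least redundancy achievable against the class $\cI$ of all discrete i.i.d.\ sources is $n^{1/3}$ up to logarithmic factors~\cite{ADO,ADJOS}.

The most widely used priors are far from this limit. Santhanam and Madiman~\cite{SM} showed that the Chinese restaurant process has redundancy $\Omega(n\log n)$. Santhanam, Sarwate and Woo~\cite{SSW} showed that a Pitman--Yor (PY) estimator with fixed parameters and discount in $(0,1)$ has redundancy $\Theta(n)$. They also showed that a tuned PY estimator has redundancy at most $2m\log(n/m)+O(m+\log n)$ on patterns with $m$ distinct symbols. For labeled sequences, bounds in terms of $m$ have been obtained for Dirichlet-type rules~\cite{Hutter} and for layered simplex priors~\cite{FFUS}.

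Both priors in~\cite{SSW} are built by stick-breaking. Independent beta variables $W_1,W_2,\ldots$ are drawn, and the $i$th atom receives the fraction $W_i$ of the mass that is left. The construction goes back at least to Halmos~\cite{Halmos}, and changing the laws of the fractions is a standard way to design new priors~\cite{IJ}. The PY family is essentially the only one in which independent fractions produce the atoms in size-biased order~\cite{Pitman}. A pattern estimator has no need for that order, so other laws might do much better. We know of no earlier lower bound for all such priors beyond the $\Omega(n^{1/3})$ bound that holds for every estimator.

In this paper we allow the fractions to have arbitrary independent laws on $[0,1]$. We show that independence alone forces a constant cost per symbol of the alphabet, and we find the constant for uniform sources. Let $\beta=0.1736\ldots$ be the root in $(0,1/e)$ of $\beta\log(1/\beta)=(1-\beta)/e$. It is unique because the difference of the two sides increases on that interval. Put
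\begin{equation}\label{eq:kappa}
\kappa=\beta\log\frac1\beta=\frac{1-\beta}{e}=0.3040\ldots
\end{equation}
Against the uniform distributions on at most $k$ symbols, the best prior with independent fractions has average redundancy
\[
(\kappa+o(1))\,k\qquad\text{when } k/n^{1/3}\to\infty \text{ and } k/n\to0 .
\]
By comparison, the equal mixture of these $k$ sources has redundancy at most $\log k$. The lower bound needs only $k$ and $n/k$ to be large. It follows that every prior with independent fractions has redundancy $\Omega(n)$ against $\cI$, even if it is designed for the given $n$. The order $\Theta(n)$ found in~\cite{SSW} therefore cannot be improved within this class.

The dependence on $m$, in contrast, can be improved. Mixtures of PY estimators cannot avoid a cost of about $\frac12\log(n/m)$ per distinct symbol. We construct one prior with independent fractions, depending on neither $n$ nor $m$, that reduces this cost to $O(\log\log\log(100n/m))$ whenever $m\ge n^{1/3}$. Against sources whose nonzero probabilities are at least $1/k$, with $n^{1/3}\le k\le n$, the same prior has worst-case redundancy $O(k)$, which matches the lower bound. Our priors generate atoms in \emph{increasing} runs, and their fractions have point masses at $0$ and $1$.

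Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:strong} proves the lower bounds and shows that $\kappa$ is attained. Section~\ref{sec:single} constructs the single prior.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown, and $\log_+x=\max\{\log x,0\}$. Let $\cI$ be the set of all distributions on $\mathbb N$, and let $u_m$ be a uniform distribution on $m$ symbols. We use the classes
\[
\cU_k=\{u_1,\ldots,u_k\},\qquad
\cD_k=\{p\in\cI:\ p_i=0\text{ or }p_i\ge 1/k\text{ for every } i\}.
\]
The second is the usual class in support size estimation~\cite{WY}. It contains $\cU_k$, and its members have at most $k$ atoms.

\subsection{Patterns and Redundancy}

The pattern of a sequence replaces each symbol by the rank of its first appearance, so the pattern of $\mathsf{BANANA}$ is $123232$. We write $p(\psi)$ for the probability that an i.i.d.\ sample from $p$ has pattern $\psi$. For an estimator $q$, let $D_n(p\|q)$ be the relative entropy between the laws that $p$ and $q$ give to patterns of length $n$. The redundancy of $q$ on a pattern is
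\[
R(q,\psi)=\sup_{p\in\cI}\log\frac{p(\psi)}{q(\psi)} .
\]
The average and worst-case redundancies against a class $\cP$ are
\[
\bar R_n(q,\cP)=\sup_{p\in\cP}D_n(p\|q),\qquad
\hat R_n(q,\cP)=\sup_{p\in\cP}\ \max_{\psi\text{ of length }n}\log\frac{p(\psi)}{q(\psi)} .
\]
Always $\bar R_n\le\hat R_n$. Strong universality requires $\bar R_n(q,\cI)=o(n)$.

A random distribution $P$ defines the estimator $q(\psi)=\E P(\psi)$. For every event $A$ of positive probability, we have Barron's bound~\cite{Barron}
\begin{equation}\label{eq:barron}
D_n(p\|q)\le\log\frac1{\PP(A)}+n\sup_{A}D(p\|P).
\end{equation}
Here $D$ is the single-letter relative entropy, and the atoms of $P$ may be relabeled freely. The bound follows from $q(\psi)\ge\PP(A)\,\E[P(\psi)\mid A]$, convexity and data processing.

\subsection{Stick-Breaking Estimators}

Let $W_1,W_2,\ldots$ be independent random variables in $[0,1]$, and set
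\[
L_i=\prod_{j<i}(1-W_j),\qquad P_i=W_iL_i .
\]
We require $L_i\to0$ almost surely, so that $P\in\cI$. We call $q(\psi)=\E P(\psi)$ a \emph{stick-breaking estimator}. Throughout, this term includes the independence of the fractions. A fraction equal to $0$ has no effect on patterns, and a fraction equal to $1$ ends the construction.

The PY estimator with $0\le\alpha<1$ and $\theta>-\alpha$ has $W_i\sim\mathsf{Beta}(1-\alpha,\theta+i\alpha)$~\cite{PY}. The case $\alpha=0$ is the Chinese restaurant process. A pattern with multiplicities $n_1,\ldots,n_m$ receives probability
\begin{equation}\label{eq:PY}
\frac{\prod_{i=1}^{m-1}(\theta+i\alpha)}{\prod_{i=1}^{n-1}(\theta+i)}\ \prod_{a=1}^m\frac{\Gamma(n_a-\alpha)}{\Gamma(1-\alpha)} .
\end{equation}

\subsection{Atoms in Increasing Order}\label{sec:order}

Given positive numbers $x_1,\ldots,x_m$ with sum one, put
\[
r_i=x_i+\cdots+x_m,\qquad J_i=r_i/x_i .
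\]
The fractions $1/J_1,\ldots,1/J_m$ produce these atoms in this order, and $J_m=1$. Since $J_{i+1}=(r_i-x_i)/x_{i+1}$,
\begin{equation}\label{eq:sep}
x_i\le x_{i+1}\quad\Longrightarrow\quad J_{i+1}\le J_i-1 .
\end{equation}
Along an increasing run of atoms, the reciprocal fractions therefore decrease and visit each unit interval at most once. Our priors sweep downward through the possible reciprocals and switch each one on or off at random.

\section{Strong Redundancy}\label{sec:strong}

\subsection{Pitman--Yor Predictors}

We first record that no tuning or mixing of PY parameters removes the factor $\log(n/m)$ from the bound in~\cite{SSW}.

\begin{theorem}[PY mixtures]\label{thm:PY}
If $q$ is any mixture of PY estimators and $1\le m\le n$, then
\[
\hat R_n(q,\{u_m\})\ge\frac{m-1}{2}\log\lfloor n/m\rfloor-m .
\]
\end{theorem}

\begin{proof}
Every pattern has an extension whose likelihood ratio is at least as large. We may therefore assume that $n=m\mu$ for an integer $\mu$. Let $\psi$ have $m$ symbols, each occurring $\mu$ times.

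Take one PY estimator, and list the multiplicities of its random pattern in uniformly random order. By \eqref{eq:PY}, among lists of length $m$, the probability of $(n_1,\ldots,n_m)$ is proportional to $\prod_a\Gamma(n_a-\alpha)/n_a!$. The ratio $(j-\alpha)/(j+1)$ increases in $j$, so $\Gamma(j-\alpha)/j!$ is log-convex. Hence $(\mu,\ldots,\mu)$ is a least likely one among the $\binom{n-1}{m-1}\ge\mu^{m-1}$ lists. This gives
\[
q(\psi)\,\frac{n!}{m!\,(\mu!)^m}\le\mu^{-(m-1)},
\]
and the inequality passes to mixtures. Now use $u_m(\psi)=m!/m^n$, together with $n!\ge\sqrt n\,(n/e)^n$ and $\mu!\le e\sqrt\mu\,(\mu/e)^\mu$, to get $u_m(\psi)/q(\psi)\ge\mu^{(m-1)/2}e^{-m}$.
\end{proof}

\subsection{General Stick-Breaking Predictors}

The lower bound in~\cite{SSW} shows that a PY estimator cannot favor both $11\cdots1$ and $12\cdots n$. A general stick-breaking estimator can: let $W_1$ be $0$ or $1$ with equal probability, and make the later fractions tiny. We use a different conflict. To produce $u_m$, the reciprocal fractions must run through approximately $m,m-1,\ldots,1$. At a given index, a fraction that is useful for one value of $m$ may have to be avoided for another.

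We need three lemmas. The first reduces the problem to prior probabilities, by the sample compression argument of Littlestone and Warmuth~\cite{LW}. Let $\cN(m,\varepsilon)$ be the set of $p\in\cI$ within $\ell_1$ distance $\varepsilon$ of some uniform distribution on $m$ symbols.

\begin{lemma}\label{lem:test}
For each $\varepsilon\in(0,1)$ there is $K$ such that, whenever $m\le k$ and $n\ge Kk$, the estimator $q$ of any random distribution $P$ satisfies
\[
D_n(u_m\|q)\ge\min\bigl\{k,\,-\log\PP(P\in\cN(m,\varepsilon))\bigr\}-2 .
\]
\end{lemma}

\begin{proof}
Let $\hat p$ be the empirical distribution of $n$ draws from any $p\in\cI$. Suppose that $\hat p$ has at most $k$ atoms and $\|\hat p-p\|_1>\varepsilon/2$. Then the symbols at some set of at most $k$ sample positions form a set $S$ with $\hat p(S)-p(S)>\varepsilon/4$.

Fix the positions and condition on their symbols. If $k\le n\varepsilon/8$, the number of other draws in $S$ must exceed its mean by $n\varepsilon/8$. By Hoeffding's inequality and a union bound over the positions, the supposed event has probability at most
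\[
(en/k)^k\exp(-n\varepsilon^2/32)\le e^{-k}
\]
when $K$ is large.

Let $E$ be the event that $\hat p$ has at most $k$ atoms and lies in $\cN(m,\varepsilon/2)$. It depends only on the pattern. We have shown that $u_m(E)\ge1-e^{-k}$, and that $p(E)\le e^{-k}$ for $p\notin\cN(m,\varepsilon)$. Thus $q(E)\le\PP(P\in\cN(m,\varepsilon))+e^{-k}$. Data processing gives $D_n(u_m\|q)\ge u_m(E)\log(1/q(E))-\log2$. The lemma follows because $2\log2+ke^{-k}<2$.
\end{proof}

Fix a stick-breaking prior and an integer $G\ge2$. For $k\ge G^2$, put $\ell=\lfloor k/G^2\rfloor$. Say that $W_i$ has \emph{type} $d\in\{1,\ldots,G^2\}$ if
\[
(d-1)\ell<1/W_i\le d\ell ,
\]
and type $0$ if there is no such $d$. Let $\lambda_{i,d}$ be the probability that $W_i$ has type $d$, and let $\lambda_i=\sum_{d\ge1}\lambda_{i,d}$.

For $0\le s\le G^2$, an \emph{$s$-schedule} is a nonincreasing function $f:\{1,2,\ldots\}\to\{0,\ldots,s\}$ that is eventually zero. It specifies the type that is wanted at each index. Its duration $T(f)$ is the number of $i$ with $f(i)>0$. Define
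\[
a_d(f)=\sum_{i:f(i)=d}\lambda_{i,d},\qquad
b(f)=\sum_{i\le T(f)}\bigl(\lambda_i-\lambda_{i,f(i)}\bigr).
\]
These are the expected numbers of wanted fractions of type $d$ and of unwanted fractions of nonzero type. Let
\[
g(a)=\max_{\tau\in\{0,\,1,\,\log(1/\beta)\}}\bigl[\tau\ell-(e^\tau-1)a\bigr],
\]
so that $0\le g(a)\le2\ell$ for $a\ge0$. The cost of an $s$-schedule and the optimal cost are
\[
c_s(f)=b(f)+\sum_{d=1}^s g(a_d(f)),\qquad v_s=\inf_f c_s(f).
\]
The zero schedule shows that $v_s\le2k$.

\begin{lemma}\label{lem:mart}
Given $G$ and $\eta>0$, there is $\varepsilon>0$ such that for all sufficiently large $k$, uniformly over stick-breaking priors and $1\le s\le G^2$,
\[
-\log\PP\bigl(P\in\cN(s\ell,\varepsilon)\bigr)\ge v_s-\eta k .
\]
\end{lemma}

\begin{proof}
Put $m=s\ell$ and $\varepsilon=\gamma^3/2$, where $\gamma\in(0,1/2)$ will be chosen below. Define the random $s$-schedule
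\[
F(i)=\begin{cases}\lceil sL_i\rceil&\text{if }L_i>\gamma,\\0&\text{otherwise.}\end{cases}
\]
For $1\le d\le s$, let $X_d$ count the $i$ for which $F(i)=d$ and $W_i$ has type $d$. Let $Y$ count the $i$ for which $F(i)>0$ and the type of $W_i$ is neither $0$ nor $F(i)$. We first show that for large $k$,
\begin{equation}\label{eq:counts}
P\in\cN(m,\varepsilon)\quad\Longrightarrow\quad
Y\le C\gamma k\ \text{ and }\ X_d\ge\ell-C\gamma k\ \text{ for all } d\le s,
\end{equation}
where $C$ depends only on $G$.

Suppose $\|P-u\|_1\le\varepsilon$, where $u$ is uniform on $m$ indices. Call $i$ \emph{good} if $u_i=1/m$ and $|mP_i-1|\le\gamma$, and \emph{bad} otherwise. The bad indices have total $P$-mass at most $\varepsilon+\varepsilon/\gamma\le\gamma^2$. For good $i$,
\[
\Bigl|\frac1{\ell W_i}-sL_i\Bigr|=sL_i\Bigl|\frac1{mP_i}-1\Bigr|\le2\gamma s .
\]
So for good $i$ the fraction $W_i$ has type $F(i)>0$, unless $L_i$ is within $2\gamma$ of a multiple of $1/s$. The values $L_i$ at good indices are at least $1/(2m)$ apart, so there are at most $(s+1)(8\gamma m+1)$ such exceptions. A bad index counted by $Y$ has $P_i=L_iW_i\ge\gamma/k$, so there are at most $\gamma k$ of these. This proves the bound on $Y$.

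For large $k$, every atom of $P$ is at most $\gamma$. Since $L_i$ decreases from $1$ to $0$ in steps $P_i$, the indices with
\[
\frac{d-1}{s}+2\gamma<L_i<\frac ds-2\gamma
\]
carry mass at least $1/s-5\gamma$. The good ones among them carry at least $1/s-6\gamma$. Each of these has mass at most $(1+\gamma)/m$ and is counted by $X_d$. Hence $X_d\ge\ell-7\gamma k$, and \eqref{eq:counts} holds.

Now fix $M>0$ and $\tau_1,\ldots,\tau_s\in\{0,1,\log(1/\beta)\}$. Let $\xi_i$ equal $\tau_d$ if $i$ is counted by $X_d$, equal $-M$ if $i$ is counted by $Y$, and equal $0$ otherwise. The value $F(i)$ is determined by $W_1,\ldots,W_{i-1}$. By independence, on $\{F(i)=d>0\}$,
\[
\E[e^{\xi_i}\mid W_1,\ldots,W_{i-1}]
=1+(e^{\tau_d}-1)\lambda_{i,d}-(1-e^{-M})(\lambda_i-\lambda_{i,d}).
\]
Since $1+x\le e^x$, the variable
\[
Z_\tau=\exp\Bigl(\sum_{d=1}^s\bigl[\tau_dX_d-(e^{\tau_d}-1)a_d(F)\bigr]-MY+(1-e^{-M})\,b(F)\Bigr)
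\]
is the limit of a nonnegative supermartingale started at one. Thus $\E Z_\tau\le1$.

When $P\in\cN(m,\varepsilon)$, choose each $\tau_d$ to attain $g(a_d(F))$. By \eqref{eq:counts},
\[
\max_\tau\log Z_\tau\ge(1-e^{-M})v_s-(2G^2+M)C\gamma k .
\]
Markov's inequality and a union bound over the $3^s$ vectors $\tau$ give
\[
-\log\PP(P\in\cN(m,\varepsilon))\ge v_s-2e^{-M}k-(2G^2+M)C\gamma k-G^2\log3 .
\]
Choose $M$ large, then $\gamma$ small, and then $k$ large.
\end{proof}

The remaining step is deterministic. It selects at most three alphabet sizes that the prior cannot serve well together.

\begin{lemma}\label{lem:three}
For every stick-breaking prior, $\max_{1\le s\le G^2}v_s\ge\kappa G^2\ell-6G\ell$.
\end{lemma}

\begin{proof}
Call $c_s(f)-v_s\ge0$ the \emph{excess} of an $s$-schedule $f$. Say that $f$ \emph{meets} an $s'$-schedule $f'$ if $f(i)=f'(i)=d>0$ for some $i$. In that case, exchange their values at all indices after $i$. This gives a new $s$-schedule and a new $s'$-schedule. The sum of the two $b$ terms is unchanged. The $g$ terms of types above $d$ stay where they were, those of types below $d$ are exchanged, and the two of type $d$ increase by at most $4\ell$ in total. So the new $s$-schedule has duration $T(f')$, and its excess is at most $4\ell$ plus the sum of the two old excesses.

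For $0\le j\le G$, choose a $jG$-schedule $f_j$ with excess at most $\ell$. Set $h_G=f_G$, and go through $j=G-1,G-2,\ldots$ in turn. If $f_j$ meets $f_G$ or $h_{j+1}$, an exchange gives a $jG$-schedule $h_j$ with duration $T(f_G)$ and excess at most $5\ell(G-j+1)$. Stop at the first $j$ for which $f_j$ meets neither. This happens at $j=0$ at the latest, since $f_0=0$.

Write $f=f_G$ and $h=h_{j+1}$. Then $T(h)=T(f)$, and each of $f$, $h$ and $f_j$ has cost at most
\[
V=\max_s v_s+5G\ell .
\]

Suppose first that $T(f_j)>T(f)$, and let $B=\sum_d a_d(f)$. At every $i\le T(f)$, the schedule $f_j$ is positive and differs from $f$. Hence $V\ge b(f_j)\ge B$. Taking $\tau=1$ in the cost of $f$ gives $V\ge G^2\ell-(e-1)B$. Together these imply $V\ge G^2\ell/e\ge\kappa G^2\ell$.

Suppose instead that $T(f_j)\le T(f)$. Put
\[
A=\sum_{d\le jG}a_d(f_j),\qquad B=\sum_{d>(j+1)G}a_d(f),\qquad x=(G-j-1)G\ell,\qquad y=jG\ell .
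\]
Since $f_j$ does not meet $f$, we have $b(f)\ge A$. We also have $b(h)\ge A+B$. Indeed, a positive value $f_j(i)$ differs from $h(i)$, and a value $f(i)>(j+1)G$ differs from both. The costs of $h$, $f$ and $f_j$ now give, respectively,
\begin{align*}
V&\ge A+B,\\
V&\ge A+x-(e-1)B,\\
V&\ge y\log(1/\beta)-(1/\beta-1)A .
\end{align*}
Average these inequalities with weights $(1-\beta)(1-1/e)$, $(1-\beta)/e$ and $\beta$. Both $A$ and $B$ cancel, and \eqref{eq:kappa} yields
\[
V\ge\frac{1-\beta}{e}\,x+\beta\log(1/\beta)\,y=\kappa(G^2-G)\ell .
\]
The lemma follows in both cases.
\end{proof}

\begin{theorem}[Lower bound for independent fractions]\label{thm:lower}
For every $\eta>0$ there is $K$ such that, whenever $k\ge K$ and $n\ge Kk$, every stick-breaking estimator $q$ satisfies
\[
\bar R_n(q,\cU_k)\ge(\kappa-\eta)k .
\]
Moreover, there are absolute constants $c>0$ and $k_1$ such that $\bar R_n(q,\cU_k)\ge ck$ for every such $q$ and all $k_1\le k\le n$. In particular, $\bar R_n(q,\cI)\ge cn$ for $n\ge k_1$, and no stick-breaking estimator is strongly universal.
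\end{theorem}

\begin{proof}
Lemma~\ref{lem:three} gives an $s$ with $v_s\ge\kappa(k-G^2)-6k/G$. Take $G\ge18/\eta$, apply Lemma~\ref{lem:mart} with $\eta/3$, and then apply Lemma~\ref{lem:test} with $m=s\ell$. This proves the first statement. For the second, fix $\eta=\kappa/2$ and apply the first to $\cU_{\lfloor k/K\rfloor}\subseteq\cU_k$.
\end{proof}

\subsection{Predictors That Attain the Constant}

In this subsection $k\le n$ and $k^3/n\to\infty$. Set
\[
H=\lceil(k^3/n)^{1/8}\rceil,\qquad k_0=H\lceil k/H^2\rceil,\qquad\delta=H/k_0 .
\]
Then $H\to\infty$, $k_0=o(k)$, $\delta\to0$ and $n\delta^2=o(k)$. We call the intervals $(tH,(t+1)H]$, for integer $t\ge0$, \emph{blocks}.

Let $K$ be a multiple of $H$ with $k_0\le K\le k+H$, and let $a:(1,K]\to[\beta,1]$ be constant on each block. A \emph{sweep} with intensity $a$ draws a Poisson process of that intensity, lists its points in decreasing order, and uses their reciprocals as fractions. We will replace sweeps by independent fractions at the end.

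\begin{lemma}\label{lem:sweep}
Let $p$ have atoms $1/K\le p_1\le\cdots\le p_m$, with $J_i$ as in Section~\ref{sec:order}. Let $P$ be produced by a sweep followed by the fraction $1$. There is an event $A$ on which $D(p\|P)=O(\delta^2)$ and for which
\[
\log\frac1{\PP(A)}\le\int_1^Ka(x)\,dx+\sum_{i<m}\log\frac1{e\,a(J_i)}+o(k).
\]
The error terms are uniform in $p$, $K$ and $a$.
\end{lemma}

\begin{proof}
By \eqref{eq:sep}, the numbers $J_1>\cdots>J_{m-1}$ lie in $[2,K]$ and are at least one apart. Let $A$ be the event that:
\begin{itemize}
\item each block in $(k_0,K]$ contains exactly as many Poisson points as it contains $J_i$'s;
\item for each $i<m$ with $J_i\le k_0$, there is exactly one point in $(J_i-t_i,J_i]$, where $t_i=J_i^2/(2k_0^2)$;
\item there are no other points.
\end{itemize}
All these intervals are disjoint, so $\PP(A)$ is $e^{-\int a}$ times one factor for each interval.

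A block containing $r\le H$ of the $J_i$ contributes $(aH)^r/r!\ge(ea)^r/(e\sqrt H)$. The denominators cost at most $(K/H)\log(e\sqrt H)=o(k)$ in total. Since $J_i\ge m-i+1$, the short intervals together contribute at least
\[
\prod_{l=1}^{k_0}\frac{\beta l^2}{2k_0^2}=e^{-O(k_0)} .
\]
The terms $\log(1/(e\,a(J_i)))$ with $J_i\le k_0$ also sum to $O(k_0)$ in absolute value. This proves the probability bound.

On $A$ there are $m-1$ points $\tilde J_1>\cdots>\tilde J_{m-1}$. We have $|\tilde J_i-J_i|\le H$ if $J_i>k_0$, and $|\tilde J_i-J_i|\le t_i$ otherwise. With $\tilde J_m=1$,
\[
\log\frac{P_i}{p_i}=\log\frac{J_i}{\tilde J_i}+\sum_{l<i}\log\frac{1-1/\tilde J_l}{1-1/J_l} .
\]
The first term is at most $\delta$ in absolute value. Since $\tilde J_l\ge\max\{3/2,J_l/2\}$, the $l$th summand is $O(|\tilde J_l-J_l|/J_l^2)$. The sum is therefore bounded by a constant times
\[
\sum_{J_l>k_0}\frac H{J_l^2}+\frac{k_0}{2k_0^2}=O(\delta).
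\]
Hence $D(p\|P)\le\sum_i(p_i-P_i)^2/P_i=O(\delta^2)$.
\end{proof}

\begin{theorem}[The optimal constant]\label{thm:exact}
Suppose that $k/n^{1/3}\to\infty$ and $k/n\to0$. With infima over all stick-breaking estimators,
\begin{gather*}
\inf_q\bar R_n(q,\cU_k)=(\kappa+o(1))k,\\
(\kappa-o(1))k\le\inf_q\bar R_n(q,\cD_k)\le(1/e+o(1))k .
\end{gather*}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. Put $K=H\lceil k/H\rceil$. For $\cD_k$, use one sweep of intensity $1/e$ on $(1,K]$, followed by the fraction $1$. The sum in Lemma~\ref{lem:sweep} vanishes, so \eqref{eq:barron} bounds the redundancy by $k/e+o(k)$.

For $\cU_k$, let $\zeta\in(0,1)$ solve $\zeta(\log(1/\beta)-1)=(1-\zeta)/e$, and put $K'=H\lceil\zeta k/H\rceil$. Use the following independent pieces, in order:
\begin{enumerate}
\item a sweep of intensity $\beta$ on $(1,K']$;
\item a fraction that is $0$ or $1$ with equal probability;
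\item a sweep of intensity $1$ on $(1,K']$ and $1/e$ on $(K',K]$;
\item the fraction $1$.
\end{enumerate}
For $u_m$ we have $J_i=m-i+1$. If $m\le K'$, apply Lemma~\ref{lem:sweep} to the first sweep, and require the next fraction to be $1$. Since $\log(1/\beta)>1$, \eqref{eq:barron} gives
\[
D_n(u_m\|q)\le c_1k+o(k),\qquad c_1=\zeta\bigl(\beta+\log(1/\beta)-1\bigr).
\]
If $m>K'$, require the first sweep to be empty and the next fraction to be $0$, and apply the lemma to the second sweep. The sum in the lemma is then $-(K'-1)$, so
\[
D_n(u_m\|q)\le c_2k+o(k),\qquad c_2=\beta\zeta+(1-\zeta)/e .
\]
The choice of $\zeta$ makes $c_1=c_2$. Their common value is
\[
\beta c_1+(1-\beta)c_2=\zeta\,\beta\log(1/\beta)+(1-\zeta)\frac{1-\beta}{e}=\kappa .
\]

It remains to realize the sweeps with independent fractions. Cut the range of each sweep into $N$ equal cells, ordered from right to left. Give each cell $C$ an independent fraction. With probability $\int_Ca$, it is the reciprocal of a point of $C$ drawn with density proportional to $a$, and otherwise it is zero. As $N\to\infty$, the resulting point process converges in total variation to the Poisson process. There are finitely many patterns of length $n$, so for large $N$ every pattern keeps at least half of its probability. This adds at most $\log2$ to the redundancy.
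\end{proof}

\section{One Estimator for All Sample and Alphabet Sizes}\label{sec:single}

The priors above depend on $n$ and $k$, and their bounds hold on average. We now construct a fixed prior with bounds for individual patterns. Very small atoms make a single increasing run expensive, so the prior offers many runs of different lengths. The lengths follow the ruler sequence, a device akin to the universal restart schedule of Luby, Sinclair and Zuckerman~\cite{LSZ}.

Let $I_1=[1/3,1]$ and $I_j=[1/(j+2),1/(j-1)]$ for $j\ge2$. The fractions are independent and are arranged in \emph{rounds} $K=1,2,4,\ldots$, as follows.
\begin{itemize}
\item Round $K$ has \emph{slots} $t=1,\ldots,K$. The \emph{size} $A$ of slot $t$ is the largest power of two dividing $t$, and its \emph{depth} is $d=\log_2(K/A)$.
\item A slot of size $A$ and depth $d$ contains fractions labeled $A,A-1,\ldots,1$, in this order. The one labeled $j$ is drawn uniformly from $I_j$ with probability $\varepsilon_d=1/(2(d+1)^2)$, and is zero otherwise.
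\item The round ends with a fraction that is $0$ or $1$ with equal probability.
\end{itemize}
The construction ends almost surely. Let $q^*$ be its estimator.

We need two lemmas. The first removes unseen symbols from the source. Its proof uses Poisson sampling, as do the bounds in~\cite{ADO,ADJOS}.

\begin{lemma}\label{lem:support}
If $\psi$ has $m$ distinct symbols and $p\in\cI$, then some $p'$ with exactly $m$ atoms satisfies $p(\psi)\le e^mp'(\psi)$.
\end{lemma}

\begin{proof}
Assume $p(\psi)>0$. Let $\psi$ have length $n$ and multiplicities $n_1,\ldots,n_m$, and put $x_i=np_i$. For a set $S$ of $m$ atoms, let
\[
F_S(x)=\sum_\sigma\prod_{a=1}^m x_{\sigma(a)}^{n_a},\qquad
\rho(S)=\prod_{i\in S}(1-e^{-x_i})\prod_{i\notin S}e^{-x_i},
\]
where $\sigma$ ranges over the bijections from $\{1,\ldots,m\}$ to $S$. Then
\[
n^ne^{-n}p(\psi)=\sum_S\rho(S)\,\frac{F_S(x)}{\prod_{i\in S}(e^{x_i}-1)} .
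\]
Since $\sum_S\rho(S)\le1$, the quotient is at least $n^ne^{-n}p(\psi)$ for some $S$. On this $S$, put $y_i=\max\{x_i,1\}$, $Y=\sum_{i\in S}y_i$ and $p'=y/Y$. For every $\mu\ge1$ we have $x_i^\mu/(e^{x_i}-1)\le e\,y_i^\mu e^{-y_i}$, as one checks separately for $x_i\le1$ and $x_i\ge1$. Therefore
\[
n^ne^{-n}p(\psi)\le e^me^{-Y}F_S(y)=e^me^{-Y}Y^np'(\psi)\le e^mn^ne^{-n}p'(\psi).\qedhere
\]
\end{proof}

The second lemma shows how accurately the fractions must be chosen.

\begin{lemma}\label{lem:jitter}
Let $p$ have $m\le n$ atoms $p_1,\ldots,p_m$, in any order. Put $x_i=(np_i+1)/(n+m)$, and define $r_i$ and $J_i$ from $x$ as in Section~\ref{sec:order}. Let
\[
z_i=1/J_i,\qquad h_i=\tfrac12z_i(1-z_i)\min\{z_i,(nx_i)^{-1/2}\}.
\]
Let $P$ be produced by independent fractions that are uniform on $[z_i-h_i,z_i+h_i]$ for $i<m$, followed by the fraction $1$. Then $\E P(\psi)\ge e^{-m}p(\psi)$ for every pattern $\psi$ of length $n$.
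\end{lemma}

\begin{proof}
If $U$ is uniform on $[-t,t]$ with $t\le1/2$, then $\E\log(1+U)\ge-\E U^2=-t^2/3$. Hence
\[
\E\log\frac{P_i}{x_i}\ge-\frac13\Bigl[\frac{h_i^2}{z_i^2}+\sum_{l<i}\frac{h_l^2}{(1-z_l)^2}\Bigr]
\ge-\frac1{12n}\Bigl[\frac1{x_i}+\sum_{l<i}\frac{x_l}{r_l^2}\Bigr].
\]
Since $x_l/r_l^2\le1/r_{l+1}-1/r_l$, the last sum is at most $1/r_i\le1/x_i$. Also $nx_i\ge(np_i+1)/2$. Thus
\[
\E\log\frac{P_i}{x_i}\ge-\frac1{np_i+1}\ge\log\frac{np_i}{np_i+1},
\]
which says that $\E\log P_i\ge\log(np_i/(n+m))$. By Jensen's inequality, the expected $P$-probability of each sequence of length $n$ is at least $(1+m/n)^{-n}\ge e^{-m}$ times its $p$-probability. Sum over the sequences with pattern $\psi$.
\end{proof}

\begin{theorem}[Worst-case redundancy of a fixed prior]\label{thm:single}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] For all $1\le k\le n$, we have $\hat R_n(q^*,\cD_k)\le C(k+n^{1/3})$.
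\item[(b)] Every pattern $\psi$ of length $n$ with $m$ distinct symbols satisfies
\[
R(q^*,\psi)\le\frac{m+1}{2}\log_+\frac n{m^3}+Cm\log\log\log\frac{100n}{m}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In part (a), let $p\in\cD_k$ have $m\le k$ atoms. In part (b), Lemma~\ref{lem:support} lets us assume that $p$ has exactly $m$ atoms, at an additive cost of $m$. In both cases, put $x_i=(np_i+1)/(n+m)\ge1/(2n)$.

We split these atoms into consecutive groups, list each group in increasing order, and define $J_i$, $z_i$ and $h_i$ for the resulting order. We then assign the groups, in order, to distinct slots of one round $K$, so that the size of each slot is at least every $J_i$ in its group.

For part (a), use a single group. The distribution $x$ is a mixture of $p$ and $u_m$, so $x_i\ge1/k$ and $J_i\le k$. Take the round with $k\le K<2k$, and use its last slot, which has size $K$ and depth $0$.

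For part (b), let group $0$ contain the $x_i\ge1/m$. For $1\le s\le S=\lceil\log_2(2n/m)\rceil$, let group $s$ contain the $x_i\in[2^{-s}/m,\,2^{1-s}/m)$, and let $m_s$ be their number. List the groups in the order $0,1,\ldots,S$. The $J_i$ in group $s$ are at most $K_s$, where
\[
K_0=m,\qquad K_s=\sum_{t\ge s}2^{s-t+1}m_t\quad(s\ge1),\qquad\text{so that}\quad\sum_sK_s\le5m .
\]
For each nonempty group, let $A_s$ be the least power of two that is at least $\max\{K_s,m/(S+1)\}$. Then $\sum_sA_s\le12m$. Take the round with $12m\le K<24m$. Give each nonempty group the first slot after the previous group's slot whose index is a multiple of $A_s$. This advances the index by at most $A_s$, so all groups fit in the round. The slot of group $s$ has size at least $A_s$, and hence depth at most $\log_2(24(S+1))$.

The rest of the argument is common to both parts. Assign atom $i<m$ to the fraction labeled $j=\lfloor J_i\rfloor$ in its group's slot. By \eqref{eq:sep}, these fractions are distinct and occur in the right order. Since $1/(j+1)<z_i\le1/j$, and since
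\[
z_i-h_i\ge\frac{z_i}{1+z_i},\qquad z_i+h_i\le\min\Bigl\{1,\frac{z_i}{1-z_i}\Bigr\},
\]
the interval $[z_i-h_i,z_i+h_i]$ lies in $I_j$. Also $|I_j|\le7/(j+1)^2\le7z_i^2$. Let $\varepsilon$ be the smallest $\varepsilon_d$ among the slots used. The fraction assigned to atom $i$ then falls in its interval with probability at least
\begin{equation}\label{eq:hit}
\frac\varepsilon7\,(1-z_i)\min\Bigl\{1,\frac{J_i}{\sqrt{nx_i}}\Bigr\}.
\end{equation}

Let $E$ be the event that every assigned fraction falls in its interval, that round $K$ ends with a $1$, and that all other fractions before this $1$ are zero. A round $K'$ has at most $K'$ fractions of each depth. All its slots therefore vanish with probability at least $\exp(-2K'\sum_d\varepsilon_d)\ge e^{-2K'}$. The closing fractions of the rounds up to $K$ take their required values with probability $1/(2K)\ge e^{-K}$. So the conditions on the unassigned fractions have probability at least $e^{-5K}$.

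Conditionally on $E$, the nonzero fractions have exactly the law in Lemma~\ref{lem:jitter}. Using \eqref{eq:hit} and $\prod_{i<m}(1-z_i)=x_m\ge1/(2n)$, we obtain for every pattern $\psi$ of length $n$
\begin{equation}\label{eq:total}
\log\frac{p(\psi)}{q^*(\psi)}\le m+5K+m\log\frac7\varepsilon+\log(2n)+\sum_{i<m}\log_+\frac{\sqrt{nx_i}}{J_i}.
\end{equation}

Put $\Delta=\frac12\log_+(n/m^3)$. By \eqref{eq:sep}, the $l$th atom from the end of a group has $J_i\ge l$, and so $x_i\le1/l$. Its term in the last sum is at most
\[
\Delta+\log_+\frac{\sqrt{m^3x_i}}{l}.
\]
For group $0$, or for the single group of part (a), the second terms add up to at most $\frac32\sum_{l\le m}\log(m/l)\le3m/2$. For group $s\ge1$, they add up to at most $2^{(1-s)/2}m$, because $\sum_{l\ge1}\log_+(y/l)\le y$. The last sum in \eqref{eq:total} is therefore at most $(m-1)\Delta+5m$. Since $\log(2n)\le2\Delta+3m$,
\[
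\log\frac{p(\psi)}{q^*(\psi)}\le(m+1)\Delta+5K+m\log\frac7\varepsilon+9m .
\]

In part (a), we have $K<2k$, $\varepsilon=1/2$ and $(m+1)\Delta\le3m\log_+(n^{1/3}/m)\le2n^{1/3}$. In part (b), we have $K<24m$ and
\[
\log\frac1\varepsilon\le\log2+2\log\bigl(1+\log_2(24(S+1))\bigr)=O\Bigl(\log\log\log\frac{100n}{m}\Bigr).
\]
Both bounds follow.
\end{proof}

By Theorem~\ref{thm:lower}, the average and worst-case redundancies of $q^*$ against $\cD_k$ are $\Theta(k)$ for large $n$, simultaneously for all $n^{1/3}\le k\le n$. No stick-breaking estimator does better by more than a constant factor there, even with knowledge of $n$ and $k$.

The first term in part (b) vanishes for $m\ge n^{1/3}$. A term of this form already appears in Shamir's lower bound for arbitrary pattern codes on small alphabets~\cite{Shamir}. Theorem~\ref{thm:lower} also shows that for $k_1\le m\le n$, every stick-breaking estimator loses at least $cm$ on some pattern with at most $m$ symbols. Thus, for $m\ge n^{1/3}$, the worst case of $q^*$ over these patterns is optimal among stick-breaking estimators up to the triple logarithm.

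\section{Conclusions and Future Work}

The linear redundancy found in~\cite{SSW} for the Pitman--Yor estimator is forced by the independence of its fractions. On uniform sources of size at most $k$, with $n^{1/3}\ll k\ll n$, the least average redundancy compatible with independence is $(\kappa+o(1))k$. The additional factor $\log(n/m)$ paid by PY mixtures is not forced. For $m\ge n^{1/3}$, generating atoms in increasing runs reduces it to a triple logarithm.

Theorem~\ref{thm:lower} does not extend to arbitrary hyperpriors, because each $u_m$ has deterministic fractions and a mixture of them has redundancy at most $\log k$. We have also not addressed the cost of computing $q^*$. Three questions about independent fractions remain open: where the optimal constant for $\cD_k$ lies between $\kappa=0.3040\ldots$ and $1/e=0.3678\ldots$, what the best coefficient of $n$ is against all of $\cI$, and whether the triple logarithm can be removed.

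\end{document}
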